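# A calibration method for dimension reduction with many heavy-tailed predictors

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G08, 62G20, 68Q32

*Keywords:* Calibration; Heavy tails; Integral transform; Multiple index model; Statistical queries; Sufficient dimension reduction

**Abstract.** The integral transform method estimates the central mean and central subspaces without a model for the predictors, but it needs a $p$-dimensional density estimate. We replace that estimate by a calibration step and obtain procedures whose sample size and running time are polynomial in $p$. The predictors may have any unknown law with bounded Fisher information and a weak moment bound. The number of indices is fixed, a gradient signal condition is assumed, and two classes of smooth links are treated.

(i) For piecewise monotone single index links, and for monotone functions of rational functions of several indices, a fractional moment suffices. The error is $n^{-1/2}$ times a polynomial in $p$ and in the moment, information and signal bounds.

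(ii) If the link tends at infinity to an extreme point of the convex hull of its range, a logarithmic moment suffices for any fixed accuracy. This covers additive error models whose links have limits at infinity.

For binary responses with limits approached at a polynomial rate, the extreme point condition in (ii) is also necessary for statistical query algorithms.

## 1. Introduction

Let $Y$ be a real response, $X\in\mathbb R^p$ a vector of predictors, and $H$ a given bounded transformation. Consider the model

$$E\{H(Y)\mid X=x\}=m(x)=g(B^\top x),\tag{1}$$

where $B$ is an unknown $p\times q$ matrix with orthonormal columns, $q<p$, and $g$ is an unknown link. The smallest column space $\mathcal S(B)$ for which (1) holds is the central mean subspace of $H(Y)$ [1]. When $H$ is rich enough, it is the central subspace of $Y$ [2].

Inverse regression [3] estimates these subspaces under restrictions on the law of $X$. Forward methods [4,5] remove the restrictions but start from smoothing in $\mathbb R^p$. Zeng and Zhu [6], extending the average derivative estimate [7], proposed the integral transform method, which uses a kernel estimate of the score of $X$. Their theory requires $p+2$ derivatives of the density. They report that performance becomes unacceptable beyond about twenty predictors, and they leave large $p$ for further study.

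Procedures of polynomial cost in $p$ are now available for normal predictors [8], spherically symmetric predictors [9] and log-concave predictors [10]. Polynomial regression predicts well when the tails are strictly subexponential [11]. Smoothed gradients handle heavier tails when the density is known [12]. For arbitrary bounded predictors, monotone single index links can be learned efficiently [13,14]. These results leave out the setting that motivated [6], in which the link is not monotone and the law of $X$ has no prescribed shape or tail behavior.

This article gives polynomial-time procedures in that setting, for fixed $q$ and two classes of smooth links. Estimating the subspace requires bounded Fisher information and a signal condition.

- Theorem 1 covers piecewise monotone single index links and monotone functions of rational functions. It needs one fractional moment of $|X|$ and gives the root-$n$ rate with a polynomial constant.
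- Theorem 2 covers links of arbitrary shape that tend at infinity to extreme points of the convex hull of their range. For each fixed accuracy, the cost is polynomial in $p$ and $E\log(1+|X|)$.
- Theorem 3 is a converse for binary responses. If a limit is approached at a polynomial rate and is not extreme, no statistical query algorithm has such a cost.

We do not approximate the link by a polynomial in $L^2$, which can be impossible under heavy tails. We use polynomials only to test forecasts. A test polynomial may be very large in the tails, provided that it has the correct sign there.

Several tools are borrowed. The passage from calibration to accuracy follows [13,15,16]. The sequential forecasts follow [17,18], with the potential of [19] and leverage weights as in [20]. Smoothed gradient outer products appear in [12,21]. The lower bound combines the hidden direction construction of [22] with the polynomial lifting of [23]. To our knowledge, the three theorems and the extreme point criterion are new.

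Section 2 defines the candidate matrix. Section 3 constructs its estimate and states Theorem 1. Section 4 treats links with limits at infinity. Sections 5 and 6 discuss implementation and examples, and Section 7 concludes. Proofs are in the Appendix.

We write $|\cdot|$ for the norm of a vector and $\|\cdot\|$ for the Hilbert–Schmidt norm. The *size* of a polynomial is the Euclidean norm of its list of coefficients. The *cost* of a procedure is its number of observations plus its number of operations on real numbers. Random draws and square roots count as single operations, and a spectral decomposition counts as $p^3$.

## 2. Integral transform and candidate matrix

We assume that $H$ and $g$ take values in a known compact convex subset $\mathcal K$ of a real Hilbert space $\mathcal H$, with $0\in\mathcal K$ and diameter at most one. Let $F_0$ be the standard normal distribution function. Two scalar choices are $H(y)=y$, for a response in $[0,1]$, and $H=F_0$. For the central subspace we use

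$$H_*(y)=F_0(\,\cdot-y)\in L^2(F_0).$$

Here $\mathcal K$ consists of the integrals $\int H_*\,d\mu$ over probability laws $\mu$ on $[-\infty,\infty]$. Such an integral determines $\mu$, so (1) with $H=H_*$ says that $Y$ is independent of $X$ given $B^\top X$.

Let $g$ be continuously differentiable, and regard $\nabla m(x)=B\nabla g(B^\top x)$ as a linear map from $\mathcal H$ to $\mathbb R^p$. Put $[A]=A/\max(1,\|A\|)$. Our candidate matrix is

$$\mathcal M=E\big([\nabla m(X)][\nabla m(X)]^\top\big).$$

We use two conditions, with $J\ge1$ and $0<\lambda\le1$.

**(A1)** $X$ has a density $f$ with $\sqrt f$ in the Sobolev space $H^1(\mathbb R^p)$, and $E\{\nabla\log f(X)\nabla\log f(X)^\top\}\preceq JI_p$.

**(A2)** The $q$th largest eigenvalue of $\mathcal M$ is at least $\lambda$.

**Lemma 1.** *If $X$ has a density and (A2) holds, then $\mathcal S(\mathcal M)=\mathcal S(B)$, and this space is the central mean subspace of $H(Y)$.*

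Let $G\sim N(0,I_p)$ be independent of the data, and let $0<\sigma\le1$. The Gaussian integral transform of the gradient is

$$\xi(x)=E\nabla m(x+\sigma G)=\sigma^{-1}E\{G\,m(x+\sigma G)^\top\}.$$

Unlike the transform in [6], it does not involve $f$. Given a $\mathcal K$-valued estimate $\hat m$, take fresh copies $G'_l$ of $G$ and fresh observations $X'_i$, and define

$$\hat\xi(x)=\frac1{n\sigma}\sum_{l=1}^nG'_l\,\hat m(x+\sigma G'_l)^\top,\qquad 
\hat{\mathcal M}=\frac1n\sum_{i=1}^n[\hat\xi(X_i')][\hat\xi(X_i')]^\top .\tag{2}$$

Let $\mathcal P=BB^\top$, and let $\hat{\mathcal P}$ project onto the $q$ leading eigenvectors of $\hat{\mathcal M}$. The map $A\mapsto[A]$ is a contraction into the unit ball. This and the Davis–Kahan inequality [24] give, under (A2),

$$E\|\hat{\mathcal M}-\mathcal M\|\le4E\min\{1,\|\hat\xi(X)-\nabla m(X)\|\}+n^{-1/2},\qquad 
\|\hat{\mathcal P}-\mathcal P\|\le\frac3\lambda\|\hat{\mathcal M}-\mathcal M\|.\tag{3}$$

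Here and below, $X$ is independent of the estimates. The next lemma reduces the estimation of $\xi$ to prediction. It uses the existence of the score, but no estimate of it.

**Lemma 2.** *Let $U=X+\sigma G$ and $\bar m(U)=E\{H(Y)\mid U\}$.*

*(a)* $\sigma E\|\hat\xi(X)-\xi(X)\|\le\{E|\hat m(U)-m(U)|^2\}^{1/2}+(p/n)^{1/2}$.

*(b) Under (A1),* $\sigma E\|\hat\xi(X)-\xi(X)\|\le2p^{1/2}E|\hat m(X)-m(X)|+2\sigma^2Jp^{3/2}+(p/n)^{1/2}$.

*(c) Under (A1), if $\nabla g$ is bounded by $L$ and is $L$-Lipschitz, then*
$$\{E|\bar m(U)-m(U)|^2\}^{1/2}\le L\sigma^2\{(qJ)^{1/2}+q\}.$$

## 3. Estimates of the candidate matrix

Let $(X_i,Y_i)$, $1\le i\le n$, be iid observations. Put $U_i=X_i+\sigma_0G_i$, where the $G_i$ are independent copies of $G$ and $\sigma_0$ is either $0$ or $\sigma$.

Fix a degree $d\ge1$, a radius $R\ge1$ and a resolution $\delta\in(0,1]$. Let $\mathcal N\subset\mathcal K$ be a finite $\delta$-net, and let $\bar H_i\in\mathcal N$ be within $\delta$ of $H(Y_i)$. Define

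$$\phi(u)=(1,u)^{\otimes d}\,1\{|u|\le R\},\qquad 
\Gamma=2|\mathcal N|(p+1)^d\log\{1+n(1+R^2)^d\},\qquad \eta^2=\frac{\delta^3}{16\Gamma}.$$

For each $c\in\mathcal N$ we keep a matrix $V_c$, initially the identity, and a linear map $S_c:\mathbb R^{(p+1)^d}\to\mathcal H$, initially zero. For $i=1,\dots,n$, carry out the following steps.

(1) For a point $u$, let $\omega_c$ be the largest number in $(0,1]$ such that $\psi_c=\omega_c\phi(u)$ satisfies $\psi_c^\top V_c^{-1}\psi_c\le\eta^2$. Put $b_c=S_cV_c^{-1}\psi_c$.

(2) Choose, by a fixed rule, a probability vector $\mu_i(\cdot\mid u)$ on $\mathcal N$ such that

$$\sum_c\mu_i(c\mid u)\{\langle y-c,b_c\rangle-\delta|b_c|\}\le0\quad\text{for all }y\in\mathcal N.\tag{4}$$

(3) Set $u=U_i$ and draw a forecast $c=c_i$ from $\mu_i(\cdot\mid U_i)$. Put $r_i=\bar H_i-c-\delta b_c/|b_c|$, with $0/0=0$. Add $r_i\psi_c^\top$ to $S_c$ and $\psi_c\psi_c^\top$ to $V_c$.

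The linear program (4) is feasible by the minimax theorem, because against any distribution of $y$ one can choose $c$ within $\delta$ of its mean. The estimate is

$$\hat m(u)=n^{-1}\sum_{i=1}^n\sum_{c\in\mathcal N}\mu_i(c\mid u)\,c .$$

**Lemma 3.** *Let $X$ have any law, and suppose that $n\ge16\Gamma^2/\delta^4$. Put $U=X+\sigma_0G$ and $\bar m(U)=E\{H(Y)\mid U\}$. There are weights $w_i\in[0,1]$, zero when $|U_i|>R$, such that $(w_i,c_i)$ is independent of $(X_i,Y_i)$ given $U_i$, and the following hold. For $k=1,2$,*

$$E|\hat m(U)-\bar m(U)|^k\le\frac1n\sum_iEw_i|c_i-\bar m(U_i)|^k+2\delta+\Pr(|U|>R).\tag{5}$$

*For every family of polynomials $\Phi_c:\mathbb R^q\to\mathcal H$ of degree at most $d$ and size at most $A$,*

$$\frac1n\sum_iw_i\Big\{\langle H(Y_i)-c_i,\Phi_{c_i}(B^\top U_i)\rangle-3\delta|\Phi_{c_i}(B^\top U_i)|\Big\}\le\frac A{\sqrt n}.\tag{6}$$

The calibration error in (6) is relative to $|\Phi_c|$, and the required sample size depends on $R$ only through $\log R$. Our first class of links is defined as follows. Let $s=\max(2,\lfloor q/2\rfloor+1)$.

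**(B1)** $\mathcal K=[0,1]$, and there are $d\ge2$ and $L\ge1$ with two properties. The derivatives of $g$ of orders $1,\dots,s$ are continuous and bounded in norm by $L(1+|z|)^d$. For each $c\in[0,1]$, some polynomial $\Phi_c$ of degree at most $d$ and size at most $L$ satisfies

$$\{g(z)-c\}\Phi_c(z)\ge\left(\frac{|g(z)-c|}{1+|z|}\right)^d\quad\text{for all }z\in\mathbb R^q .$$

**Lemma 4.** *Condition (B1) holds, for some $d$ and $L$, in each of these cases.*

*(a) $q=1$, and $g:\mathbb R\to[0,1]$ has finitely many monotone pieces and two continuous derivatives of polynomial growth.*

*(b) $g=\Psi(Q_1/Q_2)$, where $Q_1,Q_2$ are polynomials on $\mathbb R^q$, $\inf Q_2>0$, and $\Psi:\mathbb R\to[0,1]$ is monotone with $s$ bounded continuous derivatives.*

**Theorem 1.** *Suppose that (1) and (B1) hold, and that $E|X|^\nu\le M$ for some $\nu>0$ and $M\ge1$. There is a constant $C$, depending only on $q,d,L,\nu$, with the following properties.*

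*(a) For every $\epsilon\in(0,1)$, the tuning parameters can be chosen so that $E|\hat m(X)-m(X)|\le\epsilon$ at cost $(2pM/\epsilon)^C$.*

*(b) Suppose also that (A1) and (A2) hold, and put $\Theta=p+M+J+1/\lambda$. For every $n$ there is a projection $\tilde{\mathcal P}$, computed from $n$ observations at cost $(n\Theta)^C$, such that*

$$\Pr\left(\|\tilde{\mathcal P}-\mathcal P\|\le\Theta^C/\sqrt n\right)\ge0.9 .$$

The estimate $\tilde{\mathcal P}$ is obtained from $\hat{\mathcal P}$ by a bounded number of linear least squares steps, described in Appendix A.4.

## 4. Links with limits at infinity

An *end* of $\mathbb R^q$ means $|z|\to\infty$ if $q\ge2$, and either $z\to+\infty$ or $z\to-\infty$ if $q=1$. Let $\mathcal K_g$ be the closed convex hull of $g(\mathbb R^q)$.

**(B2)** The link $g$ is continuous, and at each end it converges to an extreme point of $\mathcal K_g$.

For a scalar link, this says that each limit equals $\inf g$ or $\sup g$. With additive errors and $H=H_*$, extremality is automatic.

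**Lemma 5.** *Let $Y=h(B^\top X)+\varepsilon$, where $\varepsilon$ has any law and is independent of $X$. If $h$ is continuous and has a limit in $[-\infty,\infty]$ at each end, then (B2) holds with $H=H_*$. If $h$ also has bounded first and second derivatives, then $\nabla g$ is bounded and Lipschitz.*

**Theorem 2.** *Suppose that (1) and (B2) hold, and that $E\log(1+|X|)\le b$, where $b\ge1$. Fix $\epsilon>0$.*

*(a) The tuning parameters can be chosen so that $E|\hat m(X)-m(X)|^2\le\epsilon$ at cost $(2pb)^C$, where $C$ depends only on $H,g,\epsilon$.*

*(b) Suppose also that $\nabla g$ is bounded and Lipschitz, and that (A1) and (A2) hold. Then they can be chosen so that $E\|\hat{\mathcal P}-\mathcal P\|\le\epsilon$ at cost $(2pb)^C$, where $C$ depends only on $H,g,\epsilon,J,\lambda$.*

Thus (B2) reduces the dependence on the magnitude of $X$ from polynomial to logarithmic. The exponent now depends on the accuracy, and we claim no root-$n$ rate under (B2).

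We state the converse in the statistical query model [25]. An algorithm adaptively submits functions $F(X,Y)$ with $|F|\le1$ and receives any number within a tolerance $\tau$ of $EF$. Tolerance $\tau$ corresponds to about $\tau^{-2}$ observations.

**Theorem 3.** *Let $Y\in\{0,1\}$ and $H(y)=y$. Let $g$ be continuously differentiable, with gradients spanning $\mathbb R^q$. Suppose that at some end*

$$|g(z)-a|=O(|z|^{-\alpha}),\qquad \inf g<a<\sup g,\qquad 0<\alpha\le1/2 .$$

*There are $J$ and $\lambda$, depending only on $g$, such that for each $K\ge4$ the following holds for some $\kappa>0$ and all large $p$. Put $M=p^K$. No statistical query algorithm with tolerance $M^{-\alpha/8}$ and at most $\exp(p^\kappa)$ queries estimates $\mathcal P$ to within $1/2$, with probability at least $1/2$, in every model with link $g$ that satisfies (A1), (A2) and $E|X|^2\le M$.*

In these models $b=O(K\log p)$, and $K$ is arbitrary. Hence no statistical query algorithm has both its number of queries and $1/\tau$ polynomial in $p$ and $b$. For smooth binary links that approach their limits at a polynomial rate, (B2) is therefore sufficient for such a cost and, within this model, necessary.

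## 5. Implementation

One evaluation of $\hat m$ takes $n|\mathcal N|$ matrix calculations in dimension $(p+1)^d$ and $n$ solutions of (4). In Theorem 2 the net has bounded size, and only its Gram matrix is needed. For $H=H_*$, rounding to the net amounts to slicing the response.

In Theorem 1 take $\mathcal N=\{0,\delta,\dots,1\}$. Then (4) has an explicit solution. Use $c=0$ if $b_0\le0$, and $c=1$ if $b_1\ge0$. Otherwise mix two adjacent points with $b_c>0\ge b_{c+\delta}$ so that $b_c$ has mean zero.

### 5.1. Choice of tuning parameters

The proofs specify the parameters. The procedures never use $g$, $f$ or the polynomials $\Phi_c$. They need only the numerical bounds in the assumptions, a large enough $d$ and a small enough $\delta$.

### 5.2. Selection of dimensionality

The matrix $\hat{\mathcal M}$ does not involve $q$, and both proofs make $E\|\hat{\mathcal M}-\mathcal M\|$ an arbitrarily small multiple of $\lambda$. By Weyl's inequality, $q$ equals the number of eigenvalues of $\hat{\mathcal M}$ above $\lambda/2$ whenever $\|\hat{\mathcal M}-\mathcal M\|<\lambda/2$.

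## 6. Examples

Condition (A1) holds with $J=1$ for independent standard Cauchy predictors and for standard multivariate $t$ predictors. It also holds for $X=X_0+G$, where $X_0$ is any random vector independent of $G$. Below, $Z=B^\top X$, the error $\varepsilon$ is independent of $X$ with any law, and (A1) and (A2) are assumed.

**Example 1.** The link in Example 4 of [6] is

$$Y=\frac{Z_1}{0.5+(1.5+Z_2)^2}+(1+Z_2)^2+\varepsilon .$$

Lemma 4(b) applies with $H=F_0$ and $\Psi(t)=EF_0(t+\varepsilon)$. If $X$ has a fractional moment, Theorem 1 estimates the central subspace at the root-$n$ rate.

**Example 2.** Let $Y=(1+|Z|^2)^{1/2}+3\sin Z_1\cos Z_2+\varepsilon$. This link oscillates throughout the plane. Lemma 5 and Theorem 2 apply under a logarithmic moment.

**Example 3.** Consider binary responses with links $g_1(z)=(1+e^{-z^2})/2$ and $g_2(z)=(1+ze^{-z^2})/2$. Both satisfy (B1), and both tend to $1/2$. The first satisfies (B2). The second falls under Theorem 3, so statistical query algorithms cannot avoid the polynomial dependence on $M$ in Theorem 1. If $g_2$ is instead observed with an additive error, Theorem 2 applies again.

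## 7. Conclusion

For the links in (B1) and (B2), dimension reduction at polynomial cost needs no symmetry, log-concavity or light tails of the predictors. Bounded Fisher information, a signal condition and a weak moment bound are enough.

We have not optimized the exponents or studied the procedures numerically. Theorem 3 concerns statistical query algorithms only. Some restriction on the link appears unavoidable: a cosine link with normal predictors of variance of order $p$ is hard to learn under small adversarial noise, if standard lattice problems are hard [26]. We leave open the classification of links that have no limit at infinity.

## Appendix

### A.1. Proofs in Section 2

**Proof of Lemma 1.** Since $\mathcal S(\mathcal M)\subset\mathcal S(B)$, (A2) gives equality. Suppose that $m(X)$ is almost surely a function of $A^\top X$, and let $A^\top v=0$. On almost every line parallel to $v$, the function $m$ is almost everywhere constant on $\{f>0\}$. Its derivative along the line vanishes at the density points of a level set. Thus $v^\top\nabla m(X)=0$ almost surely, and $\mathcal S(\mathcal M)\subset\mathcal S(A)$. □

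**Proof of Lemma 2.** Let $\tilde\xi(x)=\sigma^{-1}E_G\{G\,\hat m(x+\sigma G)^\top\}$. Since $|\hat m|\le1$, we have $E\|\hat\xi(x)-\tilde\xi(x)\|^2\le p/(n\sigma^2)$. The coordinates of $G$ are orthonormal, so Bessel's inequality gives

$$\sigma^2\|\tilde\xi(x)-\xi(x)\|^2\le E_G|(\hat m-m)(x+\sigma G)|^2.$$

This proves (a).

Under (A1), $\int\{\sqrt{f(x-v)}-\sqrt{f(x)}\}^2dx\le J|v|^2/4$. Hence, for $0\le F\le1$,

$$EF(X+v)\le2EF(X)+J|v|^2/2.\tag{A.1}$$

Apply this with $F=|\hat m-m|$ and $v=\sigma G$, conditionally on $G$ and $\hat m$. Multiply by $|G|$, and use $E|G|\le p^{1/2}$ and $E|G|^3\le4p^{3/2}$. This proves (b).

For smooth compactly supported $F$, integration by parts in $G$ and in $X$ gives

$$E\{GF(U)\}=\sigma E\nabla F(U)=-\sigma E\{F(U)\nabla\log f(X)\}.$$

Thus $E(G\mid U)=-\sigma E\{\nabla\log f(X)\mid U\}$, and $E(B^\top G\mid U)$ has $L^2$ norm at most $\sigma(qJ)^{1/2}$. By Taylor's formula, $m(X)$ differs from $m(U)-\sigma\nabla g(B^\top U)^\top B^\top G$ by at most $L\sigma^2|B^\top G|^2/2$. Conditioning on $U$ proves (c). □

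### A.2. Proof of Lemma 3

Let $\Xi_i=\sum_c\|S_cV_c^{-1/2}\|^2$ after step $i$. Let $\ell_i^2=\psi_{c_i}^\top V_{c_i}^{-1}\psi_{c_i}\le\eta^2\le1$, computed before the update. The matrices $V_c$ increase and $|r_i|\le2$, so

$$\Xi_i\le\Xi_{i-1}+2\langle r_i,b_{c_i}\rangle+4\ell_i^2,\qquad \Xi_i^{1/2}\le\Xi_{i-1}^{1/2}+2\eta .$$

By (4), $\langle r_i,b_{c_i}\rangle$ has nonpositive mean given the past and $(U_i,Y_i)$. Each update multiplies a determinant by $1+\ell_i^2$. Therefore, with the final matrices,

$$\sum_i\ell_i^2\le2\sum_c\log\det V_c\le\Gamma .$$

Let $\tau$ be the first $i$ with $\Xi_i>4\Gamma/\delta$, or $n$ if there is none. The preceding bounds give $E\Xi_\tau\le4\Gamma$, and hence

$$\Pr(\tau<n)\le\delta,\qquad \Xi_\tau^{1/2}\le4(\Gamma/\delta)^{1/2}=\delta/\eta .$$

Define $w_i=\omega_{c_i}1\{|U_i|\le R,\ i\le\tau\}$. The pair $(w_i,c_i)$ depends only on the past, on $U_i$ and on independent randomization. This gives the conditional independence.

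If $\omega_{c_i}<1$, then $\ell_i=\eta$. This happens at most $\Gamma/\eta^2\le\delta n$ times. Thus $n^{-1}\sum_iE(1-w_i)\le2\delta+\Pr(|U|>R)$. Jensen's inequality now gives (5), because the rule $\mu_i$ depends only on the past and $\mathcal K$ has diameter at most one.

Since $B$ has orthonormal columns, $\Phi_c(B^\top u)=W_c(1,u)^{\otimes d}$ for some $W_c$ with $\|W_c\|\le A$. Put $a_i=W_{c_i}\psi_{c_i}$, and let $N_i^2=\sum_c\|W_cV_c^{1/2}\|^2$ after step $i$. Then $N_i^2=N_{i-1}^2+|a_i|^2$ and $|a_i|\le\eta N_{i-1}$. It follows that $N_i\le N_{i-1}+\eta|a_i|$. By the Cauchy–Schwarz inequality at time $\tau$,

$$\sum_{i\le\tau}\langle r_i,a_i\rangle=\sum_c\langle S_c,W_c\rangle\le\Xi_\tau^{1/2}N_\tau\le\frac\delta\eta N_0+\delta\sum_{i\le\tau}|a_i| .$$

Finally, $(\delta/\eta)N_0\le4(\Gamma|\mathcal N|/\delta)^{1/2}A\le\sqrt nA$, and $r_i$ is within $2\delta$ of $H(Y_i)-c_i$. This proves (6). □

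### A.3. Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** For real $x$ and $y$,

$$\frac{|x-y|}{1+|y|}\ge\frac{\min(1,|x-y|)}{2(1+|x|)}.\tag{A.2}$$

In case (a), let $r$ be the number of monotone pieces. The function $g-c$ changes sign at most $r$ times. Choose one of its zeros $z_j$ at each change, and put $\Phi_c(z)=\pm\prod_j(z-z_j)/(1+|z_j|)$, with the sign for which $(g-c)\Phi_c\ge0$. These polynomials have bounded size. If $|g'(z)|\le C(1+|z|)^k$, the mean value theorem gives

$$\min(1,|z-z_j|)\ge|g(z)-c|/\{C'(1+|z|)^k\}.$$

Apply (A.2) to each factor, multiply $\Phi_c$ by a constant, and take $d$ large.

In case (b), if $c=\Psi(t)$, take $\Phi_c=\pm(Q_1-tQ_2)/(1+|t|)$ and apply (A.2) with $x=Q_1/Q_2$ and $y=t$. Since $\Psi$ is Lipschitz and $Q_1/Q_2$ has polynomial growth, the same conclusion follows. If $c$ is outside the range of $\Psi$, take $\Phi_c=\pm1$. The derivative bounds follow from $\inf Q_2>0$. □

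**Proof of Lemma 5.** The map $t\mapsto EH_*(t+\varepsilon)$ is continuous on $[-\infty,\infty]$ and has two bounded derivatives on $\mathbb R$. This gives every claim except extremality.

The set $\mathcal K_g$ lies in the compact convex set of all $EH_*(\theta+\varepsilon)$, where $\theta\in[-\infty,\infty]$ is random and independent of $\varepsilon$. It suffices to show that $EH_*(\theta+\varepsilon)=EH_*(t+\varepsilon)$ forces $\theta=t$ almost surely. The equality says that $\theta+\varepsilon$ and $t+\varepsilon$ have the same law, which settles the case of infinite $t$. For finite $t$, the variable $\theta$ is finite, and the characteristic function of $\theta-t$ equals one near zero. Hence $\theta=t$. □

### A.4. Proof of Theorem 1

#### A.4.1. The regression function

Take $\sigma_0=0$, so that $\bar m=m$. Take expectations in (6) with the polynomials of (B1). Since $|\Phi_c(z)|\le L(1+|z|)^d$ and $n^{-1/2}\le\delta$,

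$$n^{-1}\sum_iEw_i|m(X_i)-c_i|^d\le4L\delta(1+R)^{2d}.$$

By (5) and Hölder's inequality,

$$E|\hat m(X)-m(X)|\le(4L\delta)^{1/d}(1+R)^2+2\delta+MR^{-\nu}.$$

Take $R=(2M/\epsilon)^{1/\nu}$. Then choose $\delta$ to make the first two terms total at most $\epsilon/2$, and choose $n\ge16\Gamma^2/\delta^4$. The numbers $R$, $1/\delta$ and $n$ are polynomial in $2pM/\epsilon$. This proves (a).

#### A.4.2. The initial estimate

By (B1), $|\xi(x)-\nabla m(x)|\le C\sigma(1+|x|)^d$. Given $\epsilon$, put $R_0=(M/\epsilon)^{1/\nu}$ and choose $\sigma$ so that $C\sigma(1+R_0)^d+2\sigma Jp^{3/2}=\epsilon$. Apply (a) with accuracy $\epsilon\sigma/\sqrt p$, and use at least $p/(\epsilon\sigma)^2$ terms in (2). By Lemma 2(b),

$$E\min\{1,|\hat\xi(X)-\nabla m(X)|\}\le5\epsilon,\tag{A.3}$$

at cost $(\Theta/\epsilon)^{C_1}$ for some $C_1\ge1$.

We may assume that $n\ge\Theta^{C_0}$ for a large constant $C_0$, since otherwise (b) is trivial. Write $x\lesssim y$ for $x\le\Theta^Cy$, with $C$ independent of $C_0$. Put $\gamma=1/(4C_1)$, and use half of the sample to obtain (A.3) with $\epsilon=n^{-\gamma}$.

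By (3) and Markov's inequality, with probability at least $0.98$, both $\|\hat{\mathcal P}-\mathcal P\|$ and the expectation in (A.3) over $X$ alone are $\lesssim n^{-\gamma}$. We condition on such an outcome.

Write $\hat{\mathcal P}=A_0A_0^\top$ with $A_0^\top A_0=I_q$. Put $B_*=B(A_0^\top B)^{-1}$ and $g_*(z)=g(B^\top A_0z)$. Then

$$m(x)=g_*(B_*^\top x),\quad A_0^\top B_*=I_q,\quad\|B_*-A_0\|\lesssim n^{-\gamma},\quad A_0^\top\nabla m(x)=\nabla g_*(B_*^\top x).$$

Let $\theta=\lambda/(8q)$ and $R_1=1+(M/\theta)^{1/\nu}$. Let $\zeta(x)$ be the projection of $A_0^\top\hat\xi(x)$ onto the ball of radius $L(1+R_1)^d$. Then

$$E\big\{|\zeta(X)-\nabla g_*(B_*^\top X)|^2;\ |X|\le R_1\big\}\lesssim n^{-\gamma}.\tag{A.4}$$

#### A.4.3. The least squares steps

Split the remaining observations into $T=\lceil2/\gamma\rceil$ blocks of size $n'=\lfloor n/(2T)\rfloor$, and start at $A=A_0$. On each block, regress $H(Y)$ on the linear space $\mathcal F$ of functions

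$$F(x)=\{h(A^\top x)+x^\top\Delta\zeta(x)\}1\{|x|\le R_1\},\qquad A_0^\top\Delta=0.$$

Here $\Delta$ is a $p\times q$ matrix, and $h$ is a piecewise polynomial of degree less than $s$ on cubes of side $n^{-1/(2s)}$. Then replace $A$ by $A+\hat\Delta$. The projection onto the final $\mathcal S(A)$ is $\tilde{\mathcal P}$. Note that $\dim\mathcal F\lesssim n^{q/(2s)}$ and $q/(2s)<1$.

Consider a step that starts with $A_0^\top A=I_q$ and $\|\Delta_*\|\le n^{-\gamma/2}$, where $\Delta_*=B_*-A$. By Taylor's formula and (A.4), some $F_*\in\mathcal F$ with coefficient $\Delta_*$ satisfies

$$\big(E\{(m-F_*)^2(X);\ |X|\le R_1\}\big)^{1/2}\lesssim n^{-1/2}+n^{-\gamma/2}\|\Delta_*\|.\tag{A.5}$$

We next bound $\|\Delta\|$ by the empirical norm of $F$. Let $\|\Delta\|=1$, let $u$ be a leading left singular vector of $\Delta$, and put $v=\Delta^\top u$ and $u'=u-A_0A^\top u$. Then

$$q^{-1/2}\le|v|\le1,\qquad A^\top u'=0,\qquad\Delta^\top u'=v,\qquad|u'|\le2.$$

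The function $F^\circ(x)=h(A^\top x)+x^\top\Delta\nabla g_*(A^\top x)$ therefore satisfies

$$F^\circ(x+tu')-F^\circ(x)=t\,v^\top\nabla g_*(A^\top x).$$

By (A2), the variable $(v^\top A_0^\top[\nabla m(X)])^2\le1$ has mean at least $4\theta$. It is thus at least $\theta$ with probability at least $3\theta$. Consequently, with probability at least $2\theta$, both $|X|\le R_1-1$ and $|v^\top\nabla g_*(A^\top X)|\ge\sqrt\theta/2$.

Take $t^2=\theta/(2J)$. On that event, $X$ or $X+tu'$ lies in

$$\mathcal A=\{x:|x|\le R_1,\ |F^\circ(x)|\ge t\sqrt\theta/4\}.$$

By (A.1), $2\theta\le3\Pr(X\in\mathcal A)+\theta$. By (A.4), the mean square of $F-F^\circ$ on the ball is $\lesssim n^{-\gamma}$. Hence

$$\Pr\{|F(X)|\ge t\sqrt\theta/8\}\ge\theta/4 .$$

The sets $\{|F|\ge t\sqrt\theta/8\}$ have Vapnik–Chervonenkis dimension $V=O(\dim\mathcal F)$. Their empirical frequencies therefore have expected uniform error $O\{(V/n')^{1/2}\}$ [27]. With probability at least $1-1/(100T)$, it follows that

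$$\|\Delta\|\lesssim\|F\|_{n'}\quad\text{for all }F\in\mathcal F,\tag{A.6}$$

where $\|\cdot\|_{n'}$ is the empirical $L^2$ norm.

Let $\Pi$ be the empirical projection onto the orthogonal complement of $\{\Delta=0\}$ in $\mathcal F$. It has rank at most $pq$ and leaves the coefficient $\Delta$ of each $F$ unchanged. For the least squares fit $\hat F$, (A.6) gives

$$\|\hat\Delta-\Delta_*\|\lesssim\|\Pi(\hat F-F_*)\|_{n'}\le\|\Pi\{H(Y)-m\}\|_{n'}+\|\Pi(m-F_*)\|_{n'} .$$

Given the predictors, the first term has mean square at most $pq/n'$. The second is controlled by (A.5). By Markov's inequality, outside an event of total probability $3/(100T)$,

$$\|A+\hat\Delta-B_*\|\le\Theta^Cn^{-1/2}+n^{-\gamma/4}\|A-B_*\| .$$

For large $C_0$, this preserves the starting condition. After $T$ steps, $\|A-B_*\|\lesssim n^{-1/2}$. The singular values of $A$ and $B_*$ are at least one, so their projections obey the same bound. The total failure probability is at most $0.05$. □

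### A.5. Proof of Theorem 2

Fix $\epsilon\in(0,1)$. We show that for any $\sigma_0\in[0,1]$, at cost $(2pb)^{C(H,g,\epsilon)}$,

$$E|\hat m(U)-\bar m(U)|^2\le E|\bar m(U)-m(U)|^2+11\epsilon.\tag{A.7}$$

Let $a_+$ and $a_-$ be the limits of $g$, with $a_+=a_-$ if $q\ge2$. We construct the polynomials in (6) separately for forecasts near these limits and far from them.

#### A.5.1. Forecasts near a limit

Let $a$ be one of the limits. Consider the compact convex set of pairs $(\int y\,d\mu,\int|y-a|^2d\mu)$, where $\mu$ ranges over probability laws on $\mathcal K_g$. The only law whose barycenter is the extreme point $a$ is the point mass at $a$ [28, Proposition 1.4]. The set is therefore disjoint from $\{a\}\times[\epsilon,\infty)$.

Strict separation gives $l'$ and $t$ such that $\langle l',y-a\rangle+t|y-a|^2<t\epsilon$ on $\mathcal K_g$. Taking $y=a$ shows that $t>0$. With $l_a=-l'/t$, we obtain $|y-a|^2\le\epsilon+\langle l_a,y-a\rangle$.

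Put $r=\epsilon/(2+\max_a|l_a|)$ and $\delta=r/48$. If $|c-a|\le r$, take the constant polynomial $\Phi_c=l_a/2$. Since $|y-c|^2\le|y-a|^2+2r$,

$$\langle y-c,\Phi_c\rangle-3\delta|\Phi_c|\ge\tfrac12|y-c|^2-2\epsilon\quad\text{for all }y\in\mathcal K_g.\tag{A.8}$$

#### A.5.2. The other forecasts

Suppose that $|c-a_+|>r$ and $|c-a_-|>r$. Let $u_\pm$ be the unit vectors along $a_\pm-c$. Let $T$ be large, and let $d$ be an even integer specified below.

- If $\langle u_+,u_-\rangle\ge0$, put $v_c=(u_++u_-)/2$, $d_c=d$ and $\rho_c(z)=(|z|/T)^d$.
- Otherwise $q=1$. Put $v_c=(u_+-u_-)/2$, $d_c=d-1$ and $\rho_c(z)=(z/T)^{d-1}$.

Take $T$ so large that $g(z)$ is within $r/4$ of the corresponding limit for $|z|\ge T/4$. Then

$$\langle g(z')-c,v_c\rangle\rho_c(z)\ge\tfrac r4|\rho_c(z)|\quad\text{if }|z|\ge T/2\text{ and }|z'-z|\le|z|/2.\tag{A.9}$$

Let $k$ be a real Schwartz function on $\mathbb R^q$ with integral one, whose Fourier transform is supported in the unit ball. The link is uniformly continuous. So for some $\Omega$, independent of $T$, its convolution $\tilde g$ with $\Omega^qk(\Omega\,\cdot)$ is uniformly within $\epsilon$ of $g$. By Bernstein's inequality, the directional derivatives of $\tilde g$ of order $j$ are bounded by $\|k\|_{L^1}\Omega^j$.

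Let $d$ be the smallest even integer with $d-1\ge2e\Omega T$. For large $T$, we have $d\le7\Omega T$. Let $Q_c$ be the Taylor polynomial of $\tilde g$ at zero of degree $d_c-1$. For large $T$ and all $z$,

$$|Q_c(z)-\tilde g(z)|\le\|k\|_{L^1}(e\Omega|z|/d_c)^{d_c}\le\|k\|_{L^1}2^{-d_c}|\rho_c(z)|\le\tfrac r{16}|\rho_c(z)| .$$

Define $\Phi_c=Q_c-c+\rho_cv_c$. It differs from $g-c+\rho_cv_c$ by at most $\epsilon+r|\rho_c|/16$, and $|\Phi_c|\le2+2|\rho_c|$. Therefore

$$\begin{aligned}\langle g(z')-c,\Phi_c(z)\rangle-3\delta|\Phi_c(z)|\ge{}&\langle g(z')-c,g(z)-c\rangle-2\epsilon\\&+\big\{\langle g(z')-c,v_c\rangle\rho_c(z)-\tfrac{3r}{16}|\rho_c(z)|\big\}.\end{aligned}\tag{A.10}$$

We apply this with $z=B^\top U_i$ and $z'=B^\top X_i$, so that $|z-z'|\le\chi_i:=|B^\top G_i|$. The term in braces is nonnegative in the region (A.9) and is always at least $-2|\rho_c(z)|$.

Outside that region there are two cases. If $|z|\le T/2$, then $|\rho_c(z)|\le2^{1-d}$. Otherwise $\chi_i>|z|/2>T/4$, and $|\rho_c(z)|\le(2\chi_i/T)^{d_c}\le e^{14\Omega\chi_i}$. The term in braces is thus at least

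$$-2^{2-d}-2e^{14\Omega\chi_i}1\{\chi_i>T/4\}.$$

Since $\chi_i^2$ is chi-squared with $q$ degrees of freedom, we can fix $T$ so that this bound has mean at least $-\epsilon$. The degrees and sizes of the $\Phi_c$ are now bounded independently of $c$, $p$ and the law of $X$.

#### A.5.3. Completion

Take $n$ so large that $A/\sqrt n\le\epsilon$, and take expectations in (6). By the conditional independence in Lemma 3, we may first replace $H(Y_i)$ by $g(B^\top X_i)$.

For forecasts near a limit, condition further on $(U_i,c_i,w_i)$ and use (A.8) with $y=\bar m(U_i)\in\mathcal K_g$. For the other forecasts, use (A.10) and condition its first term in the same way. That term becomes

$$\langle\bar m(U_i)-c_i,m(U_i)-c_i\rangle\ge\tfrac12|\bar m(U_i)-c_i|^2-\tfrac12|\bar m(U_i)-m(U_i)|^2 .$$

Together these give

$$n^{-1}\sum_iEw_i|c_i-\bar m(U_i)|^2\le E|\bar m(U)-m(U)|^2+8\epsilon .$$

With $R=e^{b/\epsilon}+(p/\epsilon)^{1/2}$, Markov's inequality gives $\Pr(|U|>R)\le2\epsilon$. Then (5) yields (A.7). The condition $n\ge16\Gamma^2/\delta^4$ holds for an $n$ polynomial in $p$ and $b$. Taking $\sigma_0=0$ proves (a).

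For (b), use (A.7) with $\sigma_0=\sigma$ and $11\epsilon=\sigma^4$. Lemma 2(c) gives $\{E|\hat m(U)-m(U)|^2\}^{1/2}\le C\sigma^2$, where $C=C(g,J)$. Also $\|\xi-\nabla m\|\le C\sigma$. By Lemma 2(a),

$$E\|\hat\xi(X)-\nabla m(X)\|\le2C\sigma+\sigma^{-1}(p/n)^{1/2}.$$

Take $n\ge p/\sigma^4$, choose $\sigma$ small, and apply (3). □

### A.6. Proof of Theorem 3

When $q=1$, we may assume by reflection that the end in question is $+\infty$. Constants $C$ below may depend on $g$ and $K$, but not on $p$.

#### A.6.1. Construction

Choose a smooth compactly supported density $\pi$ on $\mathbb R^q$, with finite Fisher information matrix $J_\pi$, such that

$$\int g\,\pi=a,\qquad\int[\nabla g][\nabla g]^\top\pi\succ0 .$$

Such a density exists as a mixture of three normalized squares of smooth bump functions. One is supported where $g>a$, and one where $g<a$. The third has small weight and covers points with spanning gradients.

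Fix an even $k>(6qK)^2$. Let $x_j$ and $\varpi_j$ be the nodes and weights of the $k$-point Gauss quadrature for $N(0,1)$, which is exact through degree $2k-1$. Call a node *inner* if $|x_j|\le2$. By Chebyshev's inequality, the inner nodes have total weight at least $3/4$. By symmetry, their number $d$ is even.

The nodes are the zeros of a solution of $y''+(k+\frac12-x^2/4)y=0$. By Sturm's comparison theorem they are more than $3(k+\frac12)^{-1/2}$ apart, so $2\le d\le3\sqrt k$. Define

$$Q(x)=\prod_{j\ \mathrm{inner}}(x-x_j)=\sum_{i=0}^dQ_ix^i.$$

This polynomial is positive at all other nodes.

Put $\Lambda=p^{K/4}$ and $N=\lfloor\{p/(2q)\}^{1/d}\rfloor$. By the choice of $k$, $\Lambda^q\le N^{k/8}$ for large $p$. For $|y|\le\sqrt\Lambda$ and an inner node, let $x_j(y)$ be the solution of $\Lambda Q(x)=y$ near $x_j$. For the other nodes, let $x_j(y)=x_j+y/\Lambda$. Since the roots of $Q$ are simple,

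$$|x_j(y)-x_j|\le C\Lambda^{-1/2},\qquad|x_j'(y)|\ge1/(C\Lambda).\tag{A.11}$$

For a unit vector $v\in\mathbb R^N$ and $w\in\mathbb R^N$, put

$$\beta_v=\frac{(1,v,\dots,v^{\otimes d})}{\sqrt{d+1}},\qquad D(w)=\Lambda\sqrt{d+1}\,(Q_0,Q_1w,\dots,Q_dw^{\otimes d}),$$

so that $\beta_v^\top D(w)=\Lambda Q(v^\top w)$. Let $B_v$ be block diagonal with $q$ blocks $\beta_v$, padded with zero rows to have $p$ rows. Model $v$ is generated as follows.

(1) Draw $G\sim N(0,I_p)$ and $t\sim\pi$ independently. Put $\gamma=B_v^\top G$ and $y=t-\gamma$.

(2) Draw $j_1,\dots,j_q$ independently with probabilities $\varpi_j$. If $\max_l|y_l|\le\sqrt\Lambda$, put $z_l=x_{j_l}(y_l)$. Otherwise draw $z\sim N(0,I_q)$ independently.

(3) Let $W_l$ be $z_lv$ plus an independent standard normal vector in $v^\perp$.

(4) Put $X=(D(W_1),\dots,D(W_q),0)+G$, and draw $Y$ with success probability $g(B_v^\top X)$.

The $l$th index is $\Lambda Q(z_l)+\gamma_l$. Let $\mathcal E=\{|\gamma|\le\sqrt\Lambda/2\}$, whose complement has probability exponentially small in $\Lambda$. On $\mathcal E$, for large $p$, the first case of step (2) occurs. The $l$th index then equals $t_l$ if $j_l$ is inner, and is at least $\Lambda/C$ otherwise.

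#### A.6.2. Verification of the conditions

The last observation shows that (A2) holds with $\lambda$ depending only on $g$. Also $E|X|^2\le C\Lambda^2p\le\Lambda^4=M$ for large $p$.

Given $(y,W)$, the vector $X$ is a translate of $G$. The conditional density of $G$ is proportional to $e^{-|G|^2/2}\pi(y+B_v^\top G)$, with score $-G+B_v\nabla\log\pi(t)$. Since $G$ and $t$ are independent, this score has second moment matrix $I_p+B_vJ_\pi B_v^\top$. Fisher information is convex under mixing, so (A1) holds with $J=1+\|J_\pi\|$.

#### A.6.3. The likelihood ratio

The vector $X$ is a function of $(W,G)$ that does not involve $v$. We may therefore allow queries $F(W,G,Y)$.

Let $P_0$ be the law under which $(W,G)$ is standard normal and $Y$ is an independent Bernoulli variable with mean $a$. The likelihood ratio $\mathcal L_v$ of model $v$ to $P_0$ is a function of $(z,\gamma,Y)$. By (A.11), the conditional density of $z$ given $\gamma$ is at most $C\Lambda^q$ times the standard normal density. Hence

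$$E_0\mathcal L_v^2\le\sup\mathcal L_v\le C\Lambda^q .$$

Expand $\mathcal L_v-1$ in the orthonormal Hermite polynomials $h_\iota(z)$, with coefficients depending on $(\gamma,Y)$. Let $\mathcal L_v'$ collect the terms of total degree at most $k$, and let $\mathcal L_v''$ be the rest. At $Y=i$, the coefficient of $h_\iota$ is

$$\frac{E_v\{h_\iota(z)1(Y=i)\mid\gamma\}}{P_0(Y=i)}-1(\iota=0).$$

Let $|\iota|\le k$. On $\mathcal E$, replacing $z$ by $(x_{j_1},\dots,x_{j_q})$ changes $h_\iota(z)$ by $O(\Lambda^{-1/2})$. Given $\gamma$ and the nodes, the probability that $Y=1$ is $\int g\pi=a$ if all nodes are inner, and is $a+O(\Lambda^{-\alpha})$ otherwise. By exactness of the quadrature, the coefficient is $O(\Lambda^{-\alpha})$ on $\mathcal E$. It is bounded off $\mathcal E$. Thus

$$\{E_0(\mathcal L_v')^2\}^{1/2}\le C\Lambda^{-\alpha}.\tag{A.12}$$

For two directions $v$ and $\tilde v$, we have $E_0\{h_\iota(z)h_{\iota'}(\tilde z)\}=1(\iota=\iota')(v^\top\tilde v)^{|\iota|}$. Conditioning on $(G,Y)$ and using the Cauchy–Schwarz inequality gives

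$$|E_0\mathcal L_v''\mathcal L_{\tilde v}''|\le C\Lambda^q|v^\top\tilde v|^k.\tag{A.13}$$

#### A.6.4. Counting queries

Hoeffding's inequality for random sign vectors yields a set $\mathcal V$ of at least $\exp(\sqrt N/5)$ unit vectors whose pairwise inner products are at most $N^{-1/4}$ in absolute value. For distinct members, (A.13) is at most $C/\Lambda$.

Let $\tau=M^{-\alpha/8}=\Lambda^{-\alpha/2}$. Suppose that a query $F$ has $|E_vF-E_0F|>\tau$ for $r$ members of $\mathcal V$. By (A.12), each of them has $|E_0F\mathcal L_v''|\ge\tau/2$ for large $p$. Summing these $\mathcal L_v''$ with suitable signs and using $E_0F^2\le1$, we get

$$r^2\tau^2/4\le Cr\Lambda^q+Cr^2/\Lambda .$$

Since $\tau^2\ge\Lambda^{-1/2}$, it follows that $r\le\Lambda^{q+1}$ for large $p$.

Let the oracle answer $E_0F$ whenever this is within the tolerance. Fix the algorithm's random choices, and consider the run in which every answer is $E_0F$. If this run makes $n_0$ queries, it is the actual run for all but $n_0\Lambda^{q+1}$ members of $\mathcal V$.

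For distinct members, $|\beta_v^\top\beta_{\tilde v}|\le1/2$ when $p$ is large, so their projections are more than one apart. The output of the run is therefore within $1/2$ of at most one of them. The success probability, averaged over $\mathcal V$, is at most $(1+n_0\Lambda^{q+1})/|\mathcal V|$. This tends to zero when $n_0\le\exp(p^\kappa)$ with $\kappa=1/(3d)$. □
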